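# The Implicit Extragradient Method beyond the Step Size 2α

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao and Liou proved that their implicit extragradient net converges to the solution of a hierarchical variational inequality with an α-inverse strongly monotone mapping, provided that the step size is less than 2α. For larger steps, the implicit equation may have several solutions or none. We call a step size *exceptional* if the hierarchical solution is not even a cluster point of these solutions. In infinite dimensions, every step size in [2α, ∞) can be exceptional. A subset of (2α, ∞) consists of exceptional step sizes of some finite-dimensional problem if and only if it is bounded away from 2α. The problem can be taken unconstrained if and only if the set is also bounded. In both cases we find the least possible dimension up to an absolute factor. For unconstrained finite-dimensional problems with gradients at both levels, the exceptional step sizes form a null set. In contrast, we construct a constrained convex program in ℝ⁴ for which all large step sizes are exceptional.

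## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be α-inverse strongly monotone. We write $\Omega=\mathrm{VI}(C,A)$ for the set of $x\in C$ satisfying

$$\langle Ax,v-x\rangle\ge0,\quad\forall v\in C,\tag{1.1}$$

and assume throughout that $\Omega\neq\emptyset$. A contraction $f:C\to H$ selects one point $z\in\Omega$ through the hierarchical variational inequality

$$\langle z-f(z),x-z\rangle\ge0,\quad\forall x\in\Omega.\tag{1.2}$$

Drawing on Korpelevich's method [2], Yao and Liou [1] approximated $z$ by the system

$$y=P_C[tf(x)+(1-t)(x-\lambda Ax)],\qquad x=P_C[y-\lambda Ay].\tag{1.3}$$

For $0<\lambda<2\alpha$, they showed that it has a unique solution, and that $x\to z$ as $t\to0^+$.

The restriction on λ is caused by the second step. With $y=x$, the first equation alone is a Browder–Tikhonov regularization [3], in which λ merely rescales the regularization parameter. The two-step system is instead a perturbed equation for the 2-cycles of $P_C(I-\lambda A)$, and nontrivial cycles may appear once $\lambda\ge2\alpha$. Such cycles have been studied for gradient descent [4]. Recent methods for hierarchical variational inequalities keep the step size below a bound given by the Lipschitz constant; see [5] and its references. We know of no earlier convergence result for (1.3) with $\lambda>2\alpha$.

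One cannot ask that all solutions converge. If $C=[-1,1]$, $A=I$, $f=0$, and $\lambda>2$, then $(x,y)=(1,-1)$ solves (1.3) for small $t$. We therefore ask whether *some* solutions approach $z$, at least along a sequence $t\to0^+$.

We first show that, in every finite-dimensional problem, this happens for all λ slightly above 2α. If $C=H$, it also happens for all sufficiently large λ. When Ω is a singleton, these statements hold with a whole convergent net. Next, we construct examples showing that our bounds on the failing step sizes are optimal up to absolute factors. Finally, for unconstrained hierarchical minimization in finite dimensions, we remove the restriction for almost every λ.

Several classical ideas enter the proofs. The parity argument is related to the mod $p$ theorem for the index of an iterate [6, 7]. The last result combines Struwe's monotonicity trick [8] with the sign-switching parametrization in Pinkus's proof of the Hobby–Rice theorem [9]. It is in the spirit of perturbation from symmetry [10].

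## 2. Preliminaries

The hypotheses on $A$ and $f$ mean that, for some $\alpha>0$ and $\rho\in[0,1)$,

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad\|f(x)-f(y)\|\le\rho\|x-y\|$$

for all $x,y\in C$. The first inequality says that $I-2\alpha A$ is nonexpansive. The normal cone $N_C$ is monotone, and $x=P_Cv$ if and only if $v-x\in N_C(x)$. The Lebesgue measure of a set $B\subset\mathbb R$ is denoted by $|B|$.

The following known facts will be used.

**Lemma 2.1** (see [11]). *If φ is convex on $H$ with $1/\alpha$-Lipschitz gradient, then $\nabla\varphi$ is α-inverse strongly monotone. If also $\varphi(z)=\min\varphi=0$, then*

$$\tfrac\alpha2\|\nabla\varphi(x)\|^2\le\varphi(x)\le\tfrac1{2\alpha}\|x-z\|^2.$$

**Lemma 2.2** (see [12]). *On a nonempty closed convex set, the variational inequality of a continuous monotone mapping has a convex solution set. It has exactly one solution if the mapping is strongly monotone and Lipschitz.*

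**Lemma 2.3** (Borsuk; see [13]).

(i) *If a continuous map Θ from a closed ball centered at $0\in\mathbb R^d$ into $\mathbb R^d$ has no zero, then $\Theta(v)$ and $\Theta(-v)$ have the same direction for some boundary point $v$.*

(ii) *Every continuous odd map from the unit sphere of $\mathbb R^{d+1}$ into $\mathbb R^d$ has a zero.*

**Lemma 2.4** (see [14]). *Unit vectors $\omega_1,\dots,\omega_n\in\mathbb R^d$ satisfy $\sum_{i,j}\langle\omega_i,\omega_j\rangle^2\ge n^2/d$.*

## 3. Main Results

We consider the method of [1] with no upper bound on the step size.

**Algorithm 1.** Fix $\lambda>0$. For $t\in(0,1)$, let $X_t(\lambda)$ be the set of $x\in C$ that satisfy (1.3) for some $y$. If this set is nonempty, choose $x_t$ in it.

Put $D_t(\lambda)=\operatorname{dist}(z,X_t(\lambda))$, with value ∞ for the empty set, and define

$$\mathcal E=\{\lambda:\liminf_{t\to0^+}D_t(\lambda)>0\},\qquad\mathcal E^*=\{\lambda:\limsup_{t\to0^+}D_t(\lambda)>0\}.$$

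Thus $\mathcal E$ is the set of exceptional step sizes. For $\lambda\notin\mathcal E^*$, Algorithm 1 admits a net, defined for small $t$, that converges to $z$. By [1], we have $\mathcal E\subset\mathcal E^*\subset[2\alpha,\infty)$. We measure step sizes $\lambda>2\alpha$ on the scales

$$\ell_1(\lambda)=\log\Big(1-\frac{2\alpha}\lambda\Big),\qquad\ell_2(\lambda)=\log\Big(\frac\lambda{2\alpha}-1\Big).$$

*Remark 3.1.* Replacing $(A,\lambda)$ by $(2\alpha A,\lambda/(2\alpha))$ does not change (1.3). We therefore assume $2\alpha=1$ in the proofs. A problem with constant $f$ becomes, after a translation, an instance of the minimum-norm scheme $f=0$. The exceptional set of a finite Cartesian product of problems contains the exceptional set of each factor.

**Theorem 3.2.** *Let $H=\mathbb R^d$ and $\Lambda=\mathcal E\cap(2\alpha,\infty)$. For every $\delta>0$, the following statements hold.*

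(i) *The set $\ell_1(\Lambda)$ can be covered by at most $d(1+4/\delta)$ closed intervals of length δ.*

(ii) *If $C=H$, the same is true of $\ell_2(\Lambda)$.*

*In particular, these sets are bounded and have outer measure at most $4d$. If Ω is a singleton, then $\mathcal E$ may be replaced by $\mathcal E^*$.*

*Proof.* Put $S=I-A$ and $\beta=1-\rho$. The symbol Δ denotes a difference of corresponding quantities.

*Step 1. An auxiliary problem independent of λ.* Call $(x,y;p,q)$ *admissible* if

$$p\in x-Sy+N_C(x),\qquad q\in y-Sx+N_C(y).$$

Then $(y,x;q,p)$ is admissible too. The quadruple $(z,z;0,0)$ is admissible. Since $S$ is nonexpansive, any two admissible quadruples satisfy

$$\langle\Delta p,\Delta x\rangle+\langle\Delta q,\Delta y\rangle\ge(\|\Delta x\|-\|\Delta y\|)^2\ge0.\tag{3.1}$$

For $0\le\tau\le\beta$ and $v\in H$, problem $P(\tau,v)$ asks for $x,y\in C$ such that $(x,y;-g,g-\tau w)$ is admissible, where

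$$u=y-x,\qquad g=v-u,\qquad w=y-f(x).$$

This is the variational inequality on $C\times C$ of the Lipschitz mapping

$$\mathcal F(x,y)=(x-Sy+g,\ y-Sx-g+\tau w).$$

We have $\langle\Delta\mathcal F,(\Delta x,\Delta y)\rangle\ge\|\Delta u\|^2+\tau\langle\Delta w,\Delta y\rangle$. Moreover,

$$\langle\Delta w,\Delta y\rangle\ge\beta\|\Delta y\|^2-\|\Delta u\|\|\Delta y\|\ge\frac\beta2\|\Delta y\|^2-\frac1{2\beta}\|\Delta u\|^2,\tag{3.2}$$

and (3.2) also holds with $\Delta x$ in place of $\Delta y$. Hence $\mathcal F$ is monotone, and it is strongly monotone if $\tau>0$. In the latter case, let $J_\tau(v)$ be the value of $u$ at the unique solution.

By (3.1) and (3.2), solutions with the same τ satisfy

$$\Big(1-\frac\tau{2\beta}\Big)\|\Delta u\|^2\le\langle\Delta v,\Delta u\rangle.\tag{3.3}$$

In particular, $J_\tau$ is 2-Lipschitz. For $\lambda>1$, put

$$\kappa=1-\frac1\lambda,\qquad t=\frac{\lambda\tau}{1+\lambda\tau}.\tag{3.4}$$

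If $v=(1+\kappa)J_\tau(v)$, then $g=\kappa u$, so

$$0\in-u/\lambda+Ay+N_C(x),\qquad0\in u/\lambda+Ax+\tau w+N_C(y).$$

Multiplying these inclusions by λ and $\lambda(1-t)$, respectively, gives (1.3). Thus $x\in X_t(\lambda)$.

*Step 2. Localization.* Comparing a solution with $(z,z;0,0)$ gives $\langle v-u,u\rangle\ge\tau\langle w,y-z\rangle$. By (3.2),

$$\frac14\|u\|^2+\frac{\tau\beta}2\|y-z\|^2\le\|v\|^2+\tau\langle f(z)-z,y-z\rangle.\tag{3.5}$$

Suppose that $\tau\to0^+$ and $\|v\|^2=o(\tau)$. Then $y$ is bounded and $\|u\|=O(\sqrt\tau)$. Since $x=P_C(Sy-g)$, every cluster point of $y$ lies in Ω. Dividing (3.5) by τ and using (1.2), we obtain $(x,y)\to(z,z)$.

If $\Omega=\{z\}$, this conclusion needs only $(\tau,v)\to(0,0)$. Indeed, (3.5) shows that $(z,z)$ is then the only solution of $P(0,0)$. Restrict all the problems to the intersection of $C\times C$ with a closed ball about $(z,z)$. The restricted $P(0,0)$ has a convex solution set containing $(z,z)$. Any of its solutions in the open ball solves the unrestricted problem, so this set is $\{(z,z)\}$. By compactness, the restricted solutions of $P(\tau,v)$ tend to $(z,z)$. They eventually lie in the open ball, and then coincide with the unrestricted solutions.

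*Step 3. Approximate oddness.* Let $(x,y)$ solve $P(\tau,v)$, and let $(x',y')$ solve $P(\tau,-v)$. Put $e=u+u'$ and $m=x-y'$, so that $y-x'=m+e$. Applying (3.1) to $(x,y;-g,g-\tau w)$ and $(y',x';g'-\tau w',-g')$ gives

$$\|e\|^2\le-\tau\langle w,e\rangle-\tau\langle w-w',m\rangle.$$

Since $y-y'=m+u$ and $x-x'=m+u'$,

$$\langle w-w',m\rangle\ge\beta\|m\|^2-(\|u\|+\|u'\|)\|m\|\ge-\frac{(\|u\|+\|u'\|)^2}{4\beta}.$$

Therefore

$$\|J_\tau(v)+J_\tau(-v)\|\le\tau\|w\|+\tfrac12\sqrt{\tau/\beta}\,(\|u\|+\|u'\|).\tag{3.6}$$

*Step 4. An odd limit map.* For the assertion about $\mathcal E$, put $K=\tau^{3/4}$ and $r_0=1$. For the assertion about $\mathcal E^*$, put $K=1$, and choose $r_0>0$ so that the solutions are uniformly bounded for $\|v\|\le r_0$ and small τ. Define

$$U_\tau(v)=J_\tau(Kv)/K,\qquad\|v\|\le r_0.$$

In both cases $w$ is uniformly bounded, and the right side of (3.6) is $o(K)$. Hence $U_\tau(v)+U_\tau(-v)\to0$ uniformly, and in particular $U_\tau(0)\to0$. By the Arzelà–Ascoli theorem, $U_\tau$ converges uniformly to an odd map $U$ along some sequence $\tau\to0^+$.

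In the second case the whole family converges. Indeed, cluster points of the solutions solve $P(0,v)$, for which $u$ is unique by (3.3).

Put $G(v)=v-U(v)$. Passing to the limit in (3.3) gives

$$\langle\Delta G,\Delta U\rangle\ge0.\tag{3.7}$$

If $C=H$, then $Ay=q$ and $Ax=-q-\tau w$, where $q=u-g$. Inverse strong monotonicity and (3.2) yield

$$\tfrac12\|\Delta q\|^2+\tfrac12\|\Delta q+\tau\Delta w\|^2\le\langle\Delta q,\Delta u\rangle-\tau\langle\Delta w,\Delta x\rangle\le\langle\Delta q,\Delta u\rangle+\frac\tau{2\beta}\|\Delta u\|^2.$$

Divide by $K^2$ and use $\tau/K\to0$. In the limit,

$$\langle\Delta G,\Delta(U-G)\rangle\ge0.\tag{3.8}$$

*Step 5. Eigenvectors.* Let $\lambda\in\Lambda$, and put $\Theta_\tau(v)=v-(1+\kappa)U_\tau(v)$. A zero of $\Theta_\tau$ gives a point of $X_t(\lambda)$, with $t$ as in (3.4).

In either case, there is a sequence $\tau\to0^+$ along which $U_\tau\to U$ and $D_t(\lambda)$ stays bounded away from zero. By Step 2, there is $r_\lambda\in(0,r_0]$ such that, eventually along this sequence, $\Theta_\tau$ has no zero with $\|v\|\le r_\lambda$.

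For each $r\in(0,r_\lambda]$, Lemma 2.3(i) gives $v_\tau$ of norm $r$ with

$$\|\Theta_\tau(v_\tau)\|\le\|\Theta_\tau(v_\tau)+\Theta_\tau(-v_\tau)\|\to0.$$

Consequently, there are vectors $v$ of every sufficiently small norm such that $v=(1+\kappa)U(v)$. They satisfy

$$G(v)=\kappa U(v)=(\lambda-1)\big(U(v)-G(v)\big).\tag{3.9}$$

*Step 6. Counting.* Take $\lambda_1,\dots,\lambda_n\in\Lambda$. In case (i), put $s_j=\ell_1(\lambda_j)$ and $W=U$. In case (ii), put $s_j=\ell_2(\lambda_j)$ and $W=U-G$. For small $c>0$, Step 5 provides vectors $v_j$ and unit vectors $\omega_j$ with

$$W(v_j)=ce^{-s_j/2}\omega_j,\qquad G(v_j)=ce^{s_j/2}\omega_j.$$

Apply (3.7) or (3.8) to $v_i$ and $\pm v_j$. Since the maps are odd, we obtain

$$|\langle\omega_i,\omega_j\rangle|\le\operatorname{sech}\frac{s_i-s_j}2.$$

If the $s_j$ are at least δ apart, Lemma 2.4 gives

$$\frac{n^2}d\le n\Big(1+2\sum_{k\ge1}\operatorname{sech}^2\frac{k\delta}2\Big)\le n\Big(1+\frac4\delta\Big).$$

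Thus every δ-separated subset of the set in question has at most $d(1+4/\delta)$ points. The set is therefore bounded, and covering it greedily from the left proves (i) and (ii). Letting $\delta\to0$ gives the measure bound. □

Our finite-dimensional examples come from a planar map with an interval of eigenvalues. Put

$$\Gamma=\{w\in\mathbb R^2:|w_2|\le5|w_1|\},\qquad\mathbf e=(0,1).$$

**Lemma 3.3.** *There are an odd Lipschitz map $Q:\mathbb R^2\to\mathbb R^2$ and a function $\chi(w,h)$ on $\mathbb R^2\times\mathbb R$, positively homogeneous of degree two and with Lipschitz gradient, such that*

$$Qw-\nu w\in\Gamma,\qquad w\in\mathbb R^2,\quad0\le\nu\le1/4,\tag{3.10}$$

$$\nabla_w\chi(w,\|w\|)=\partial_h\chi(w,\|w\|)\frac w{\|w\|}+Qw,\qquad w\ne0.\tag{3.11}$$

*Proof.* Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$, and zero outside $(-2,2)$. Let $\zeta\ge0$ be a nonzero smooth function supported in $(0,1/4)$. With $p=w_2/w_1$, define

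$$Q_0w=w_1\big(p-\zeta(p),\ p^2\vartheta(p)\big),\qquad Q_0(0,w_2)=(w_2,0),$$

and put $Q=Q_0-I/4$. This map is odd, homogeneous of degree one, and smooth off the origin. Hence it is Lipschitz.

For $\mu=\nu+1/4\in[1/4,1/2]$,

$$Qw-\nu w=w_1\big(p-\mu-\zeta(p),\ p(p\vartheta(p)-\mu)\big).$$

If $|p|\le1$, the first entry in parentheses has modulus at least $|p-\mu|$, and the second has modulus at most $|p-\mu|$. If $|p|\ge1$, the corresponding bounds are $|p|/2$ and $5|p|/2$. This proves (3.10), the case $w_1=0$ following by continuity.

In polar coordinates $(r,\theta)$, write $Qw=n_1(\theta)w+n_2(\theta)w^\perp$, where $w^\perp=(-w_2,w_1)$. On the unit circle,

$$n_2=w_2^2(\vartheta(p)-1)+w_1w_2\zeta(p).$$

The first term has negative integral and the second has positive integral. After multiplying ζ by a suitable positive constant, we have $n_2=n_0'$ for a smooth periodic function $n_0$. Define

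$$\chi(w,h)=\vartheta(h/r-1)\Big[r^2n_0(\theta)+r(h-r)\big(n_0(\theta)-\tfrac12n_1(\theta)\big)\Big],$$

with $\chi=0$ when $r=0$. This function is smooth off the origin and positively homogeneous of degree two, so its gradient is Lipschitz. Differentiation at $h=r$ gives (3.11). □

**Theorem 3.4.** *There are absolute constants $\delta_0>0$ and $\lambda_0>1$ such that, for every $\alpha>0$, the following examples exist. In each of them, $A$ is α-inverse strongly monotone, $f$ is constant, and Ω is a singleton.*

(a) *For every closed interval $I$ of length $\delta_0$, there is a problem with $C=H=\mathbb R^2$ and strongly monotone $A$ such that $\ell_2^{-1}(I)\subset\mathcal E$.*

(b) *There is a problem with $C\subset\mathbb R^4$, where $A$ is the gradient of a convex function, such that $[2\alpha\lambda_0,\infty)\subset\mathcal E$.*

(c) *There is a problem with $C=H$ infinite-dimensional, where $A$ is linear and self-adjoint, such that $\mathcal E=[2\alpha,\infty)$.*

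*Proof.* In all three examples $z=0$. Below, ε is a small absolute constant, and the constants in $O(\cdot)$ are absolute.

The closed cone Γ does not contain $\mathbf e$. Hence there is $c_0>0$ such that the relations

$$s+s'\in\Gamma,\qquad s+s''=c_1(\mathbf e+\mathbf e')\tag{3.12}$$

cannot both hold with $c_1>0$, $\|s'\|,\|s''\|\le c_0\|s\|$, and $\|\mathbf e'\|\le c_0$.

(a) For $c>0$, put $T=\frac12I+\frac c2(I+\varepsilon Q)$. This map is odd, Lipschitz, and $\frac12$-strongly monotone. Thus $A=T^{-1}$ is strongly monotone and $\frac12$-inverse strongly monotone. Take $f\equiv\mathbf e$ and

$$\lambda=1+c(1+\varepsilon\nu),\qquad0\le\nu\le1/4.$$

For a solution of (1.3), put $q=Ay$ and $s=Ax+Ay$. By oddness, $\lambda q=y-x=Tq+T(q-s)$. Therefore

$$\frac{1+c}2\big(s+O(\varepsilon\|s\|)\big)=Tq-T(q-s)=2Tq-\lambda q=c\varepsilon(Qq-\nu q)\in\Gamma.$$

On the other hand, (1.3) gives $\lambda s=t(\mathbf e-x+\lambda Ax)$. Since (3.12) is impossible and $\|Ax\|\le2\|x\|$, we get $\|x\|\ge c_0/(1+2\lambda)$. Hence $\lambda\in\mathcal E$. As $c$ is arbitrary, (a) holds with $\delta_0=\log(1+\varepsilon/4)$.

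(b) Write points of $\mathbb R^4$ as $(w,h,k)$, and put

$$C=\{h\ge\|w\|,\ k\ge\|w\|^2/2\},\qquad f\equiv(\mathbf e,0,0),$$

$$\varphi(w,h,k)=\tfrac12\|w\|^2+\tfrac\varepsilon2(\|w\|^2+h^2)+\varepsilon^2\chi(w,h)+k.$$

For small ε, this function is convex, $A=\nabla\varphi$ is 2-Lipschitz, and the origin is the only minimizer on $C$. By Lemma 2.1, $A$ is $\frac12$-inverse strongly monotone.

On $C$ we have $\varepsilon h/2\le\partial_h\varphi\le2\varepsilon h$. Let $R(w)$ be the value of $\partial_h\varphi$ at $h=\|w\|$, and write $\hat w=w/\|w\|$. At such points, (3.11) gives

$$\nabla_w\varphi=w+R(w)\hat w+\varepsilon^2Qw.$$

If $a_3,a_4\le0$, then $P_C(a,a_3,a_4)$ has the form $(w,\|w\|,\|w\|^2/2)$. Minimizing the distance over $w$ gives

$$a=w+(\|w\|-a_3)\hat w+(\tfrac12\|w\|^2-a_4)w,\tag{3.13}$$

where, for $w=0$, the symbol $\hat w$ denotes some vector of norm at most one.

Let $\lambda\ge\lambda_0:=8/\varepsilon^2$, and put $\nu=2/(\lambda\varepsilon^2)\in(0,1/4]$. Suppose that $\lambda\notin\mathcal E$. Solutions of (1.3) satisfy $\|y\|\le t+(1+2\lambda)\|x\|$. Hence there are solutions for which $r=\max\{\|x\|,\|y\|\}\le1$ is arbitrarily small.

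Let ξ and η be the $w$-components of such $x$ and $y$, and put $s=\xi+\eta$. Both points projected in (1.3) have nonpositive last two coordinates, so (3.13) applies to both. For $x=P_C(y-\lambda Ay)$, it becomes

$$2\eta-\lambda\varepsilon^2Q\eta=(1+\lambda)s+(\|\xi\|-\|\eta\|)\hat\xi+\lambda R(\eta)(\hat\xi+\hat\eta)+\tfrac12(\|\xi\|^2-\|\eta\|^2)\xi.$$

Note that $\big|\|\xi\|-\|\eta\|\big|\le\|s\|$ and $\|\eta\|\|\hat\xi+\hat\eta\|\le2\|s\|$. Dividing by λ, we obtain

$$s+O(\varepsilon\|s\|)=-\varepsilon^2(Q\eta-\nu\eta)\in\Gamma.\tag{3.14}$$

Next write $x-\lambda Ax=(a,a_3,a_4)$. The other projection gives the same identity with ξ and η interchanged, and with the additional term

$$t(\mathbf e-a-a_3\hat\eta-a_4\eta)=t\big(\mathbf e+O(\lambda r)\big)$$

on the left. Hence

$$s+O(\varepsilon\|s\|)=-\varepsilon^2(Q\xi-\nu\xi)+\frac t\lambda\big(\mathbf e+O(\lambda r)\big).\tag{3.15}$$

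Since $Q$ is odd and Lipschitz, $Q\xi+Q\eta=O(\|s\|)$. Adding (3.14) and (3.15) gives

$$s+O(\varepsilon\|s\|)=\frac t{2\lambda}\big(\mathbf e+O(\lambda r)\big).$$

For small $r$, this and (3.14) are the impossible relations (3.12).

(c) Let $H=L^2([0,1],m)$, where $m$ is Lebesgue measure plus a unit mass at 1. Take $(Ax)(s)=2s\,x(s)$ and $f\equiv1$. With $\sigma(s)=1-2\lambda s$, system (1.3) implies

$$\big(1-(1-t)\sigma^2\big)x=t\sigma.$$

If $\lambda=1$, then $x(1)=-1$, so $\|x\|\ge1$. If $\lambda>1$ and $t$ is small, the coefficient of $x$ has a simple zero in $(0,1)$ at which $\sigma\ne0$. There is then no solution in $L^2$. □

For a nonempty set $\Lambda\subset(2\alpha,\infty)$, let $N_j(\Lambda)$ be the least number of closed unit intervals covering $\ell_j(\Lambda)$. Let $d_1(\Lambda)$ be the least dimension of a problem with α-inverse strongly monotone $A$ and $\Lambda\subset\mathcal E$. Define $d_2(\Lambda)$ in the same way, with the requirement $C=H$.

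**Corollary 3.5.** *There is an absolute constant $M$ such that*

$$\tfrac15N_j(\Lambda)\le d_j(\Lambda)\le MN_j(\Lambda),\qquad j=1,2.$$

*In particular, $d_1(\Lambda)<\infty$ if and only if $\inf\Lambda>2\alpha$. Moreover, $d_2(\Lambda)<\infty$ if and only if $\inf\Lambda>2\alpha$ and $\sup\Lambda<\infty$.*

*Proof.* The lower bounds follow from Theorem 3.2 with $\delta=1$. For $j=2$, take a product of at most $\lceil1/\delta_0\rceil N_2(\Lambda)$ problems from Theorem 3.4(a).

For $j=1$, use Theorem 3.4(b) for the step sizes $\lambda\ge\lambda_0$. On $(1,\lambda_0)$ we have $0\le\ell_2-\ell_1\le\log\lambda_0$. The remaining step sizes are therefore covered by $O(N_1(\Lambda))$ further factors of type (a). □

The mapping in example (a) is not a gradient, and example (b) has a constraint. We now show that, for constant $f$ in finite dimensions, one of these two features is needed to produce an interval of exceptional step sizes.

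**Lemma 3.6.** *Let $E\in C^1([a,b]\times\mathbb R^d)$, with $\nabla_uE$ locally Lipschitz and $\partial_\lambda E\ge0$. Let $\gamma,K>0$, and suppose that*

$$\langle\nabla_uE,u\rangle\le0\quad\text{whenever }\|u\|\ge K\text{ and }\partial_\lambda E<\gamma.\tag{3.16}$$

*Let $B$ be the set of $\lambda\in[a,b]$ for which no $u$ satisfies $\|u\|\le K$, $\nabla_uE(\lambda,u)=0$, and $\partial_\lambda E(\lambda,u)\le\gamma$. Then*

$$\gamma|B|\le E(b,0)-E(a,0)+d\,\Sigma,\qquad\Sigma=\max_{a\le\lambda\le b,\ \|u\|\le K}|E(\lambda,u)-E(\lambda,-u)|.$$

*Proof.* The set $B$ is relatively open. Fix a compact set $B'\subset B$ and $\gamma'\in(0,\gamma)$. Let $\varrho(\lambda,u)$ be the minimum of 1 and the distance to $\{\partial_\lambda E\ge\gamma\}$.

The function $\varrho\|\nabla_uE\|^2$ is positive on the compact set where $\lambda\in B'$, $\|u\|\le K$, and $\partial_\lambda E\le\gamma'$. Hence, for large $M$, the locally Lipschitz field $V=M\varrho\nabla_uE$ satisfies

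$$\partial_\lambda E+\langle\nabla_uE,V\rangle\ge\gamma'\mathbf 1_{B'}(\lambda),\qquad\|u\|\le K.\tag{3.17}$$

Given a unit vector $\sigma\in\mathbb R^{d+1}$, divide $[a,b]$ into consecutive intervals $I_0,\dots,I_d$ of lengths $(b-a)\sigma_j^2$. Put $\epsilon_\sigma=\operatorname{sgn}\sigma_j$ on $I_j$, and solve

$$u'(\lambda)=\epsilon_\sigma(\lambda)V\big(\lambda,\epsilon_\sigma(\lambda)u(\lambda)\big),\qquad u(a)=0.$$

By (3.16), the solution stays in the ball of radius $K$. The map $\sigma\mapsto\epsilon_\sigma$ is continuous into $L^1[a,b]$. By Gronwall's inequality, $u(b)$ is continuous in σ. It is also odd in σ. Lemma 2.3(ii) therefore gives σ with $u(b)=0$.

On each $I_j$, the function $\tilde u=\epsilon_\sigma u$ solves $\tilde u'=V(\lambda,\tilde u)$. By (3.17), $E(\lambda,\tilde u(\lambda))$ increases there by at least $\gamma'|B'\cap I_j|$. At each of the at most $d$ sign changes, it decreases by at most Σ. Thus

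$$E(b,0)-E(a,0)\ge\gamma'|B'|-d\,\Sigma.$$

Taking the supremum over $B'$ and $\gamma'$ completes the proof. □

**Theorem 3.7.** *Let $C=H=\mathbb R^d$, and suppose that $A$ and $f$ are gradients. Then $D_t\to0$ in measure on every interval $[a,b]\subset(0,\infty)$, and $\mathcal E$ is a null set. If $A$ is also strongly monotone, then*

$$|\{\lambda\in[a,b]:D_t(\lambda)>r\}|\le M\,\frac{d\,t}r,\qquad0<r\le1,\tag{3.18}$$

*where $M$ depends only on $a$, $b$, α, the modulus of strong monotonicity, and $\|z-f(z)\|$.*

*Proof.* Write $A=\nabla\varphi$ with $\min\varphi=0$, and $I-f=\nabla\psi$. The function ψ is strongly convex, and $z$ is its unique minimizer on Ω. For $t\le1/2$, define

$$\Phi(x,y)=\lambda\big[(1-t)\varphi(x)+\varphi(y)\big]+t\psi(x)-\tfrac12\|y-x\|^2,\qquad E(\lambda,u)=\min_x\Phi(x,x+u).$$

The minimizer $x=x(\lambda,u)$ solves the strongly monotone equation

$$\lambda(1-t)Ax+\lambda A(x+u)+t(x-f(x))=0.$$

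It is therefore unique and locally Lipschitz in $(\lambda,u)$. With $y=x+u$, differentiation of the minimum gives

$$\nabla_uE=\lambda Ay-u,\qquad\partial_\lambda E=(1-t)\varphi(x)+\varphi(y)\ge0.$$

In particular, $\nabla_uE=0$ implies (1.3).

Let $0<\gamma\le1$ and $K=2b\sqrt\gamma$. Lemma 2.1 gives $\|Ay\|^2\le4\varphi(y)$, so (3.16) holds. Comparing the minimizer with the trial point $z$, we obtain

$$\tfrac a2\varphi(x)+t\big(\psi(x)-\psi(z)\big)\le b\|u\|^2\le4b^3\gamma,\qquad\|u\|\le K.\tag{3.19}$$

Interchanging $x$ and $y$ gives

$$E(\lambda,-u)-E(\lambda,u)\le\Phi(y,x)-\Phi(x,y)=t\big[(\psi-\lambda\varphi)(y)-(\psi-\lambda\varphi)(x)\big].$$

Hence $\Sigma\le M_1t\sqrt\gamma$, provided that the minimizers in (3.19) remain in a fixed bounded set.

Put $p_t=x(a,0)$ and $\theta_t=\psi(z)-\psi(p_t)$. By (3.19) with $u=0$, we have $\theta_t\ge0$, the points $p_t$ are bounded, and $\varphi(p_t)\to0$. Their cluster points minimize ψ on Ω. Thus $p_t\to z$ and $\theta_t\to0$.

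Since $E(b,0)\le t\psi(z)$ and $E(a,0)\ge t\psi(p_t)$, Lemma 3.6 yields, under the boundedness proviso,

$$|B|\le\frac{t\theta_t}\gamma+\frac{M_1d\,t}{\sqrt\gamma}.\tag{3.20}$$

For small $t$, choose $\gamma=t\sqrt{\theta_t+t}=o(t)$. By (3.19), the minimizers are bounded and satisfy $\varphi(x)\to0$ and $\limsup\psi(x)\le\psi(z)$, uniformly in λ and $u$. They therefore tend uniformly to $z$. So $D_t$ tends uniformly to zero off the set $B=B_t$, while

$$|B_t|\le\sqrt{\theta_t}+M_1d\,t^{1/4}\to0.$$

This proves convergence in measure. Choose $t_n\to0$ with $\sum|B_{t_n}|<\infty$. The Borel–Cantelli lemma then shows that $\mathcal E\cap[a,b]$ is null.

Finally, suppose that $A$ is strongly monotone. Then φ grows at least quadratically about $z$, while $\psi(x)-\psi(z)\ge-\|z-f(z)\|\|x-z\|$. Thus (3.19) gives

$$\|x-z\|\le M_2(t+\sqrt\gamma),\qquad\theta_t\le M_2t,$$

with $M_2\ge1$. Here $M_1$ and $M_2$ depend only on the listed quantities. Take $\sqrt\gamma=r/(2M_2)$. If $t\le\sqrt\gamma$, then $D_t\le r$ off $B$, and (3.20) gives (3.18). If $t>\sqrt\gamma$, then (3.18) holds with any $M\ge2M_2(b-a)$. □

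*Remark 3.8.* (1) Theorem 3.7 includes the minimum-norm scheme $f=0$ of [1]. By Theorem 3.4, it fails if $A$ is allowed not to be a gradient, if a constraint is allowed, or if the dimension is infinite. We do not know whether $f$ must be a gradient.

(2) The order $t/r$ in (3.18) is optimal. On the real line, take $Ax=x$ and $f\equiv1$. Then (1.3) gives

$$\big(1-(1-t)(1-\lambda)^2\big)x=t(1-\lambda).$$

Hence $D_t(\lambda)>r$ whenever $t\le r\le1/10$ and $|\lambda-2|\le t/(10r)$.

(3) The constant $d$ in Lemma 3.6 is optimal. On $[a,b]=[0,2d]$, take $\gamma=K^2/2$ and

$$E(\lambda,u)=\tfrac12\sum_{i=1}^d\big[(\lambda-2i+1)u_i^2+u_i|u_i|+2\varepsilon u_i\big],\qquad\varepsilon>0.$$

For $|\lambda-2i+1|\le1$, we have $\partial E/\partial u_i>0$ everywhere. Thus $\gamma|B|=dK^2$, whereas $\Sigma\to K^2$ as $\varepsilon\to0$.

(4) Theorems 3.2 and 3.7 assert the existence of solutions near $z$. They do not assert uniqueness, or convergence of the Picard iteration for (1.3), when $\lambda>2\alpha$.
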